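# The Limits of Matching Prior to Difference-in-Differences: A Lower Bound for Every Prespecified Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on pre-treatment outcomes is a standard safeguard against latent confounding in Difference-in-Differences (DiD). Ge and Ham (2025) derive its bias and variance when matches are perfect. With $T$ pre-treatment periods and per-period signal-to-noise ratio $s$, their formulas remove almost all bias once $sT$ is large. We ask how close a well-chosen matching procedure can come to this benchmark with $n$ units. We use a Gaussian one-factor model with fixed standardized imbalance and average over standard normal loadings. If $s(\sqrt{T\log n}+\log n)\to0$, then optimal, greedy, nearest neighbor and kernel matching remove a vanishing fraction of the bias, for **every** distance fixed before seeing the data. This follows from a finite-sample bound, which also gives lower bounds on variance and mean squared error (MSE). The threshold is sharp for optimal one-to-one matching with proportional group sizes when $T\ge(\log n)^3$. For fixed $s$ and a control pool of at least $T$ and at most polynomially many units, we determine the best mean squared latent discrepancy of nearest neighbor matching up to logarithms. It is $T^{-1/2}$ among norms and $T^{-3/4}$ among all prespecified distances, against $T^{-1}$ under perfect matching.

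## 1 Introduction

Empirical studies in operations management and economics often have a long outcome history but no randomized treatment. Researchers who doubt parallel trends commonly pair treated units with controls that have similar histories, and then apply DiD. The hope is that similar histories reflect similar unobserved characteristics.

This practice has costs as well as benefits (Daw and Hatfield, 2018). Ham and Miratrix (2024) show that under perfect matching its bias is governed by *reliability*, which measures how well past outcomes reveal the confounder. Ge and Ham (2025), henceforth GH, show that reliability also governs the variance, and prove that it approaches one as the history lengthens. Their algorithm minimizes total discrepancy in an unspecified norm. They leave open whether one should match on only some periods.

Imperfect matches have also been studied. In fixed dimension, Abadie and Imbens (2006) give bias rates for nearest neighbor matching, and Jin (2026) treats optimal quadratic matching. Sävje (2022) shows that a local shortage of controls causes inconsistency. The closest general impossibility result we know is due to Cytrynbaum (2026): no matched-pairs experimental design is uniformly efficient once the dimension reaches order $\log n$. That result concerns balancing every direction of the observed covariates. Here only one latent direction matters, and each added period makes it easier to measure. Indeed, Feng (2026) and Deaner, Hsiang and Zeleneev (2025) obtain guarantees for matching on many noisy proxies.

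These results leave open whether a better norm, subset of periods or assignment algorithm could deliver the reliability in GH's formulas.

### 1.1 Our Contributions

Our first contribution is a negative answer in the Gaussian model, for every distance chosen without estimating the loadings. Averaged over loadings, the bias reduction for a weak confounder is at most of the order that perfect matching would achieve with

$$
T_*:=\sqrt{T\log n}+\log n
$$

periods. The distance need not be symmetric, continuous or convex. We use one property of the algorithm: deleting a unit shifts the other controls' weights in a single direction.

Our second contribution is to construct procedures that attain this order. One is optimal one-to-one matching on cosine distance, for $T\ge(\log n)^3$.

Our third contribution concerns nearest neighbor matching for a confounder of fixed strength. With a control pool of polynomial size at least $T$, the optimal exponents for the mean squared latent discrepancy are $1/2$ among norms and $3/4$ among all prespecified distances. An explicit metric attains the latter.

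The proofs combine three known ideas. The deletion property is a form of substitutability in assignment problems (Shapley, 1962). Our integration by parts over the loadings adapts the fingerprinting and score-attack arguments of differential privacy (Dwork et al., 2015; Cai, Wang and Zhang, 2023). Stein's method (Stein, 1972) turns the resulting identity into a statement about the matched controls. Jin (2026) also combines stability with integration by parts, to prove upper bounds on imbalance in fixed dimension.

Section 2 sets up the model, Section 3 gives the lower bounds, and Section 4 studies their sharpness. Section 5 shows how an estimated distance avoids them, and Section 6 discusses limitations.

## 2 Framework

There are $n_1$ treated units, indexed by $\mathcal I_1$, and $n_0>n_1$ controls, indexed by $\mathcal I_0$. We condition on the treatment indicators $Z_k$. Throughout, $n=n_1+n_0\ge16$, $T\ge3$, $L=\log n$, and $|\cdot|$ is the Euclidean norm.

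### 2.1 A Linear Structural Equation Model

Let $W_k=(Y_{k,0},\dots,Y_{k,T-1})$ be the history of unit $k$, and let $B\in\mathbf R^T$ collect the pre-treatment loadings.

**Assumption 2.1 (Gaussian Data Generating Process).** For some $\sigma>0$,

$$
W_k=\sigma u_kB+\epsilon_k,\qquad Y_{k,T}=\beta\sigma u_k+\tau Z_k+\epsilon_{k,T},
$$

where $u_k\sim\mathcal N(\mu_{Z_k},1)$, $\epsilon_k\sim\mathcal N(0,\mathbf I_T)$ and $\epsilon_{k,T}\sim\mathcal N(0,1)$ are all independent.

This is GH's model with latent variable $\theta_k=\sigma u_k$, unit error variance and no covariates. We maintain it throughout and write

$$
s=\sigma^2,\qquad \delta=\mu_1-\mu_0,\qquad \mu=\max(|\mu_0|,|\mu_1|),\qquad z_k=u_k-\mu_{Z_k}.
$$

A researcher who knew the direction of $B$ could match on the scalar $B\cdot W_k$. A lower bound for all distances must therefore leave $B$ unknown. We write $\mathbb E_B$ for expectation at fixed $B$, and $\bar{\mathbb E}$ for expectation when $B\sim\mathcal N(0,\mathbf I_T)$ is drawn independently. A lower bound on such an average is also a lower bound on the worst case. Bias, variance and MSE are always computed at fixed $B$.

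### 2.2 Matching Rules and Matching DiD Estimators

A matching rule maps the histories to control weights $w_j\ge0$ that sum to $n_1$. The map is measurable and does not depend on $B$. With $\langle g\rangle=n_1^{-1}\sum_{j\in\mathcal I_0}w_jg_j$, GH's estimator after matching on pre-treatment outcomes is

$$
\hat\tau=\frac1{n_1}\sum_{i\in\mathcal I_1}Y_{i,T}-\langle Y_T\rangle .
$$

Its bias is

$$
\operatorname{Bias}(\hat\tau)=\beta\sigma\{\delta-m(B)\},\qquad m(B):=\mathbb E_B\langle z\rangle .
$$

Thus $m(B)/\delta$ is the fraction of bias removed, relative to the unmatched difference in means. Under perfect one-to-one matching, GH's Theorem 4.1 and Lemmas 4.1–4.2 give

$$
\operatorname{Bias}^{\circ}=\beta\sigma\delta(1-r),\qquad
\operatorname{Var}^{\circ}=\frac2{n_1}\{1+\beta^2s(1-r)\},\qquad
r=\frac{s|B|^2}{1+s|B|^2}. \tag{1}
$$

**Definition 2.1 (Substitutable Matching Rule).** A rule is *substitutable* if, for every unit $k$, there are nonnegative weights $w^{(k)}$ on $\mathcal I_0\setminus\{k\}$, computed from the histories other than $W_k$, such that:

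1. if $k$ is treated, then $w_j^{(k)}\le w_j$ for all $j$, and $\sum_jw_j^{(k)}=n_1-1$;
2. if $k$ is a control, then $w_j^{(k)}\ge w_j$ for all $j\ne k$, and $\sum_{j\ne k}w_j^{(k)}=n_1$.

A *prespecified distance* is any measurable function $c:\mathbf R^T\times\mathbf R^T\to\mathbf R$ that depends on neither the sample nor $B$. It may depend on $n$, $T$ and $s$. Examples include all norms, correlation distance, and distances based on selected periods or fitted unit-level trends.

**Lemma 2.1 (Common Matching Rules Are Substitutable).** For every prespecified distance, with ties broken by unit labels, the following rules are substitutable:

1. optimal one-to-$M$ matching without replacement, when $n_0>Mn_1$;
2. greedy one-to-one matching without replacement in a fixed order;
3. $M$-nearest neighbor matching with replacement, when $n_0>M$;
4. kernel matching with a prespecified, strictly positive kernel.

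Appendix A gives the proof and the tie-breaking convention. The first rule with $M=1$ is GH's algorithm.

## 3 Bias-Variance Lower Bounds

### 3.1 Balance of the Latent Variable

Successful matching moves the latent distribution of the controls toward that of the treated. Our main result limits how far it can move.

**Theorem 3.1 (Limit on Latent Balance).** Consider any substitutable rule.

**(a)** Suppose $12sT_*<1$. For every 1-Lipschitz $h$ and $\xi\sim\mathcal N(0,1)$,

$$
\big|\bar{\mathbb E}\langle h(z)\rangle-\mathbb Eh(\xi)\big|
\le s\,\frac{(1+|\mu_1|)\sqrt{2T\log 2n}+13(1+|\mu_0|)T_*}{1-12sT_*}. \tag{2}
$$

If $sT_*\le1/24$, the right side is at most $30(1+\mu)sT_*$.

**(b)** There is a universal $c_0>0$ such that, for $B\sim\mathcal N(0,\mathbf I_T)$ and all $t>0$,

$$
\mathbb P\big(|m(B)-\bar{\mathbb E}m(B)|>t\big)\le2\exp\left\{-\frac{c_0t^2}{(1+\mu)^2sL^3}\right\}.
$$

Appendix B contains the proof. The idea is that controls can be selected along the unknown direction $B$ only if the weights respond to the data. Substitutability limits the total response, and each unit of response contributes an inner product of noise vectors, of order at most $T_*$.

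To interpret the result, fix the group means with $\delta\neq0$, and let $1/T\ll s\ll1/T_*$. Equation (1) says that perfect matching removes almost all bias. Part (a) says that every rule in Lemma 2.1 removes almost none on average. If also $T\ge L^5$, then $sL^3\to0$, and part (b) gives the same conclusion for all but a vanishing proportion of loadings.

**Remark 3.1 (Scope).** Part (a) uses the treated latent distribution only through $\mathbb E|u_i|$, and it allows controls to be reused. It therefore does not stem from the shortage studied by Sävje (2022). The theorem also survives adding covariates, fixed effects or other factors to the histories, provided they are independent of $(u,\epsilon,B)$. To see this, condition on them: the rule remains substitutable.

### 3.2 Bias, Variance and MSE

For the next result, center the latent variable at its pooled mean, so that $\mu_1=\delta n_0/n$ and $\mu_0=-\delta n_1/n$. The rule is held fixed as $\delta$ varies.

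**Theorem 3.2 (Bias and Variance of Matching DiD Estimators).** Let $\beta,d>0$ and suppose $\eta:=30(1+1/d)sT_*\le1$. Every substitutable rule satisfies

$$
\bar{\mathbb E}\operatorname{Bias}_{\delta=d}(\hat\tau)\ge(1-\eta)\beta\sigma d
$$

and

$$
\frac1d\int_0^d\bar{\mathbb E}\operatorname{Var}_\delta(\hat\tau)\,\mathrm d\delta
\ge\left(\frac1{n_1}+\frac1{n_0}\right)\{1+(1-\eta)^2\beta^2s\}.
$$

The proof is in Appendix B. At $\eta=0$, the right sides are exactly the bias and variance of the unmatched difference in means. Below the threshold, matching yields no first-order improvement in either average.

**Corollary 3.1 (MSE).** Let $\beta=\delta=1$ and $s=1/(120T_*)$. Every substitutable rule satisfies

$$
\bar{\mathbb E}\operatorname{MSE}(\hat\tau)\ge\frac1{480\,T_*}+\frac1{n_1}+\frac1{n_0}.
$$

In contrast, the MSE implied by (1) has average at most $1/\{4(T-2)\}+4/n_1$ for every $s$.

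Hence, when $\log n\le T\le n_1$, the worst case over $s$ exceeds the perfect-matching benchmark by a factor of order at least $\sqrt{T/\log n}$.

## 4 Sharpness of the Bounds

In this section and the next, $\mu_0=0$ and $\mu_1=\delta>0$ is fixed. Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function, and put $\Lambda(p)=\varphi(\Phi^{-1}(p))$.

### 4.1 Weak Confounders

**Theorem 4.1 (Attaining the Threshold).** Let $T,n_0\to\infty$, with deterministic loadings satisfying $|B|^2/T\to1$.

**(a)** If $s^2T\to0$, nearest neighbor matching with replacement on $c(y,y')=-y\cdot y'$ satisfies

$$
m(B)=(1+o(1))\,\delta s\sqrt{2T\log n_0}.
$$

**(b)** Suppose $n_1/n_0\to f\in(0,1)$, $T\ge L^3$, $s\to0$ and $sT_*\to\infty$. Optimal one-to-one matching on the cosine distance $c(y,y')=1-y\cdot y'/(|y||y'|)$ satisfies

$$
m(B)\to m_f(\delta):=\frac{\Lambda(f\Phi(\delta))-\Lambda(f\Phi(-\delta))}{f}>0 .
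$$

The proof is in Appendix C. For $T\ge L$, part (a) attains the order of (2), as well as its leading coefficient on $|\mu_1|$.

Part (b) shows that the threshold, including its logarithm, is correct for GH's algorithm and sampling proportions. For example, take $f=\delta=1/2$. On average, cosine matching removes a vanishing fraction of the bias when $sT_*\to0$. Under the conditions of (b), it removes about 52%.

### 4.2 Confounders of Fixed Strength

GH's Proposition 4.1 keeps the signal fixed as $T$ grows. In this regime, consider a single treated unit, labeled $0$, and its nearest control $J$. Define

$$
R(c)=\bar{\mathbb E}(u_0-u_J)^2 .
$$

The average MSE of this pair's outcome difference is $2+\beta^2sR(c)$. Under perfect matching, the mean squared latent discrepancy is $2(1-r)+\delta^2(1-r)^2$, which has order $1/T$.

**Theorem 4.2 (Optimal Exponents for Nearest Neighbor Matching).** Fix $s>0$ and $K\ge1$, and let $T\le n_0\le T^K$. There are $c_1,C_1>0$, depending only on $(s,\delta,K)$, such that the following hold for all large $T$.

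**(a)** Every prespecified distance that depends only on $y-y'$, and hence every norm, has
$$R(c)\ge c_1(T\log T)^{-1/2}.$$
Euclidean distance has $R(c)\le C_1T^{-1/2}\log T$.

**(b)** Every prespecified distance has
$$R(c)\ge c_1(T\log T)^{-3/4}.$$
The metric
$$
c_*(y,y')=\Big(|y-y'|^2+\big||y|^2-|y'|^2\big|\Big)^{1/2}
$$
has $R(c_*)\le C_1T^{-3/4}(\log T)^{3/2}$.

The proof is in Appendix C. The metric $c_*$ beats every norm because the length of a history measures $|u_k|$ without knowledge of the direction of $B$. That measurement fails for $|u_k|$ below about $T^{-1/4}$. Such units have probability about $T^{-1/4}$ and squared discrepancy about $T^{-1/2}$, which explains the exponent $3/4$.

## 5 Determining What to Match

### 5.1 An Estimation Strategy

The data can contain enough information to balance a confounder that every prespecified distance misses. A familiar discriminant score shows this. Let $\hat v$ be the unit vector along the treated-minus-control difference in mean histories.

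**Proposition 5.1 (Matching on an Estimated Index).** Suppose $|B|^2/T\to1$, $n_1\to\infty$ and $(n+T)/(n_1sT)\to0$. Let $\hat\pi$ be the optimal one-to-one matching for the cost $(\hat v\cdot W_i-\hat v\cdot W_j)^2$. Define $D(\pi)^2=n_1^{-1}\sum_i(u_i-u_{\pi(i)})^2$. Then

$$
D(\hat\pi)\le\min_\pi D(\pi)+o_p(1).
$$

If also $n_0/n_1\to\infty$, then $D(\hat\pi)\xrightarrow{p}0$.

The proof is in Appendix D. As an example, take $s=T^{-2/3}$, $n_1=T$ and $n_0=\lceil T\log T\rceil$. Reliability tends to one, and the estimated index matches the confounder consistently. Yet under every substitutable rule, the average latent distribution of the matched controls converges to that of the original pool.

### 5.2 Practical Guidance

**Step 1:** Treat reliability as a perfect-matching benchmark. A high estimate does not establish that the matched sample is balanced on the confounder.

**Step 2:** Compare $s$ with $1/T_*$ as well as with $1/T$. At $\delta=1$, perfect matching halves the bias with about $1/s$ periods. A substitutable rule needs $sT_*\ge1/120$ to do so on average. This requires at least order $1/(s^2\log n)$ periods, or a sample exponential in $1/s$.

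**Step 3:** If $sT_*$ is small, use prior knowledge of the loadings or estimate them. Selecting periods or changing norms without such information cannot avoid Theorem 3.1.

## 6 Discussion

In the Gaussian model with unknown loadings, no prespecified distance makes the standard algorithms attain the perfect-matching formulas uniformly in long panels. This does not contradict GH's theorems, which assume asymptotically perfect matches. It bounds how far they can be extended when $T$ and $n$ grow together.

Our study has three main limitations. First, Lemma 2.1 does not cover estimated distances, such as sample Mahalanobis distance, fitted propensity scores or pseudo-distances that use third units. Nor does it cover synthetic control weights. Second, our constants are conservative, so we draw no conclusion about GH's twelve-period application. Third, Theorem 4.2 leaves logarithmic gaps and concerns individual matched pairs. Their discrepancies may cancel in an average over many treated units.

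## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. Preprint.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Daw, J. R. and Hatfield, L. A. (2018). Matching and regression to the mean in difference-in-differences analysis. *Health Services Research* 53, 4138–4156.

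Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2025). Inferring treatment effects in large panels by uncovering latent similarities. Preprint.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651, revised version.

Ge, M. and Ham, D. W. (2025). Bias-variance tradeoff of matching prior to difference-in-differences. arXiv:2510.20191.

Ham, D. W. and Miratrix, L. (2024). Benefits and costs of matching prior to a difference in differences analysis when parallel trends does not hold. *Annals of Applied Statistics* 18.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109, 551–558.

Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9, 45–48.

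Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium*, Vol. 2.

# Appendix

## A Proof of Lemma 2.1

In every case, $w^{(k)}$ comes from rerunning the rule without unit $k$.

**Optimal matching.** First let $M=1$. Number the treated-control pairs and give pair $\ell$ the secondary cost $2^{-\ell}$. Minimize total distance, breaking ties by total secondary cost. The optimum is then unique in every subsample.

Let $\pi$ and $\pi'$ be the optima with and without $k$. Their symmetric difference is a disjoint union of alternating paths and cycles. Suppose a component avoids $k$. Exchanging its edges between $\pi$ and $\pi'$ preserves the feasibility of both, and preserves their combined distance and secondary cost. This contradicts uniqueness.

The symmetric difference is therefore empty or a single path starting at $k$. All other treated units are matched in both solutions, so the path ends at a control. Its first edge belongs to $\pi$, and its edges alternate. If $k$ is treated, the final control is used only by $\pi$. If $k$ is a control, the final control is used only by $\pi'$. No other control changes status, which proves both conditions.

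For general $M$, replace each treated unit by $M$ copies and divide the weights by $M$. Delete a treated unit by deleting its copies in turn.

**Greedy matching.** Let $S\subseteq S'$ be nonempty sets of available controls. Remove from each the control nearest to the next treated unit. The inclusion persists, because the nearest control in $S'$, if it lies in $S$, is also nearest in $S$. By induction, deleting a treated unit can only enlarge the final unused set, and deleting a control can only shrink it.

**Nearest neighbor and kernel matching.** Each treated unit distributes one unit of weight without regard to other treated units. Deleting it removes that contribution. Deleting a control cannot lower the share of another control. ∎

## B Proofs of Theoretical Results in Section 3

### B.1 Preliminary Lemmas

Define

$$
A_{kl}=\epsilon_k\cdot\epsilon_l-T\mathbf 1(k=l),\qquad A_*=\max_{k,l}|A_{kl}|.
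$$

We repeatedly use that the expected maximum absolute value of $n$ standard normals is at most $\sqrt{2\log2n}\le2\sqrt L$.

**Lemma B.1 (Noise Inner Products).** We have $\mathbb E(A_*-6T_*)_+\le4T_*/(nL)$ and $\mathbb EA_*^2\le CT_*^2$.

*Proof.* The log moment generating function of $A_{kl}$ is $-\frac T2\log(1-t^2)$ for $k\neq l$, and $-Tt-\frac T2\log(1-2t)$ for $k=l$. Both are at most $Tt^2/(1-2|t|)$ for $|t|<1/2$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) and a union bound give

$$
\mathbb P(A_*>2\sqrt{Tx}+2x)\le2n^2e^{-x}.
$$

Take $x=3L+y$ with $y\ge0$. By concavity, $2\sqrt{Tx}+2x\le6T_*+2yT_*/L$. Hence

$$
\mathbb P(A_*>6T_*+2yT_*/L)\le2e^{-y}/n .
$$

Integrating gives both claims. ∎

**Lemma B.2 (Deletion Inequality).** Allow the treated $u_i$ to have arbitrary laws, including point masses, with $\mathbb E|u_i|\le a$. For every substitutable rule and every Lipschitz $\psi$ with $|\psi|\le1$,

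$$
\big|\bar{\mathbb E}\langle z\psi(z)-\psi'(z)\rangle\big|
\le s\left\{a\sqrt{2T\log2n}+12T_*\,\bar{\mathbb E}\langle|u|\rangle+\frac{16T_*(1+|\mu_0|)}n\right\}.
$$

*Proof.* **Part 1: Integration in the latent variable.** Condition on $B$ and all histories, which fixes the weights. For a control $j$, the conditional density of $z_j$ is proportional to $\exp(-z_j^2/2-|\epsilon_j|^2/2)$, where $\epsilon_j=W_j-\sigma(z_j+\mu_0)B$. Its logarithmic derivative is $-z_j+\sigma B\cdot\epsilon_j$. Integration by parts gives

$$
\bar{\mathbb E}\big[w_j\{z_j\psi(z_j)-\psi'(z_j)\}\big]=\sigma\bar{\mathbb E}\big[w_j\psi(z_j)\,B\cdot\epsilon_j\big]. \tag{3}
$$

**Part 2: Integration in the loadings.** Now condition on all latent variables and all histories, which fixes $w_j\psi(z_j)$. The conditional density of $B$ is proportional to

$$
\exp\Big(-\tfrac12|B|^2-\tfrac12\sum_k|W_k-\sigma u_kB|^2\Big).
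$$

Its logarithmic gradient is $-B+\sigma\sum_ku_k\epsilon_k$. The vector field $B\mapsto\epsilon_j=W_j-\sigma u_jB$ has divergence $-\sigma u_jT$. Integrating by parts again,

$$
\bar{\mathbb E}[B\cdot\epsilon_j\mid u,W]=\sigma\sum_ku_k\bar{\mathbb E}[A_{kj}\mid u,W].
$$

Substituting into (3) and summing over controls yields

$$
\bar{\mathbb E}\langle z\psi(z)-\psi'(z)\rangle=\frac s{n_1}\sum_k\bar{\mathbb E}Q_k,
\qquad Q_k=u_k\sum_{j\in\mathcal I_0}w_j\psi(z_j)A_{kj}. \tag{4}
$$

**Part 3: Deletion.** For $j\ne k$, the vector $u_kw_j^{(k)}\psi(z_j)\epsilon_j$ is independent of $\epsilon_k$. Since $\epsilon_k$ has mean zero, we may replace $w_j$ by $w_j-w_j^{(k)}$ in $\bar{\mathbb E}Q_k$ for every $j\ne k$.

If $k$ is treated, these differences are nonnegative and sum to one. Given $\epsilon_k$, each $A_{kj}$ is $\mathcal N(0,|\epsilon_k|^2)$. Therefore

$$
|\bar{\mathbb E}Q_k|\le\mathbb E|u_k|\;\mathbb E\max_{j\in\mathcal I_0}|A_{kj}|\le a\sqrt{2T\log2n}.
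$$

If $k$ is a control, the absolute differences sum to $w_k$. Including the term $j=k$ gives $|\bar{\mathbb E}Q_k|\le2\bar{\mathbb E}[w_k|u_k|A_*]$. By the independence of $u$ and $\epsilon$,

$$
\frac1{n_1}\sum_{k\in\mathcal I_0}|\bar{\mathbb E}Q_k|
\le12T_*\bar{\mathbb E}\langle|u|\rangle+2\,\mathbb E\max_{j\in\mathcal I_0}|u_j|\;\mathbb E(A_*-6T_*)_+ .
$$

By Lemma B.1, the last term is at most $8T_*(|\mu_0|+2\sqrt L)/(nL)\le16T_*(1+|\mu_0|)/n$. Inserting these bounds in (4) proves the lemma. ∎

### B.2 Proof of Theorem 3.1

**(a)** Let $D_*$ be the supremum of the left side of (2) over 1-Lipschitz $h$. It is finite, being at most $1+\mathbb E\max_j|z_j|$. The standard solution of Stein's equation $z\psi(z)-\psi'(z)=h(z)-\mathbb Eh(\xi)$ is

$$
\psi(z)=\int_0^1\mathbb E\,h'\big(tz+\sqrt{1-t^2}\,\xi\big)\,\mathrm dt .
$$

It is Lipschitz and satisfies $|\psi|\le1$. Taking $h=|\cdot|$ in the definition of $D_*$ shows that $\bar{\mathbb E}\langle|u|\rangle\le|\mu_0|+1+D_*$. Lemma B.2 with $a=1+|\mu_1|$ and $n\ge16$ now gives

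$$
D_*\le s\big\{(1+|\mu_1|)\sqrt{2T\log2n}+13(1+|\mu_0|)T_*\big\}+12sT_*D_* .
$$

Rearranging proves (2). The simplified bound follows from $\sqrt{2T\log2n}\le2T_*$.

**(b)** Let $\langle z\rangle^{(k)}=n_1^{-1}\sum_{j\neq k}w_j^{(k)}z_j$. By Definition 2.1,

$$
\sum_k\big|\langle z\rangle-\langle z\rangle^{(k)}\big|
\le\frac{n_1+2\sum_{k\in\mathcal I_0}w_k}{n_1}\max_j|z_j|=3\max_j|z_j|.
$$

Differentiate the joint density of $(u,W)$ with respect to $B$ in a unit direction $v$. Since $u_k\langle z\rangle^{(k)}$ is independent of $\epsilon_k$,

$$
v\cdot\nabla m(B)=\sigma\sum_k\mathbb E_B\Big[u_k(v\cdot\epsilon_k)\big(\langle z\rangle-\langle z\rangle^{(k)}\big)\Big].
$$

Its absolute value is at most

$$
3\sigma\,\mathbb E\big[\max_k|u_k|\max_j|z_j|\big]\,\mathbb E\max_k|v\cdot\epsilon_k|\le C\sigma(1+\mu)L^{3/2}.
$$

An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$ (Boucheron et al., 2013, Theorem 5.6). This proves (b). ∎

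### B.3 Proofs of Theorem 3.2 and Corollary 3.1

The condition $\eta\le1$ implies $sT_*\le1/24$. At $\delta=d$ we have $\mu\le d$, so Theorem 3.1 gives $|\bar{\mathbb E}m(B)|\le\eta d$. This proves the bias bound.

For the variance, let $G=n_1^{-1}\sum_{i\in\mathcal I_1}u_i-\langle u\rangle$ and $g_B(\delta)=\mathbb E_BG$. The score of $(u,\epsilon)$ for $\delta$ is

$$
\frac{n_0}n\sum_{i\in\mathcal I_1}z_i-\frac{n_1}n\sum_{j\in\mathcal I_0}z_j .
$$

It has variance $n_0n_1/n$, and its covariance with $G$ is $g_B'(\delta)$. Cauchy–Schwarz gives

$$
\operatorname{Var}_\delta(G)\ge(1/n_1+1/n_0)\,g_B'(\delta)^2 .
$$

At $\delta=0$, the map $(u,B)\mapsto(-u,-B)$ preserves the joint law and all histories, and it reverses the sign of $G$. Hence $\bar{\mathbb E}g_B(0)=0$. We also have $\bar{\mathbb E}g_B(d)\ge(1-\eta)d$, so Jensen's inequality yields

$$
\frac1d\int_0^d\bar{\mathbb E}\,g_B'(\delta)^2\,\mathrm d\delta\ge(1-\eta)^2 .
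$$

The post-treatment errors are independent of $G$ and the weights. Thus

$$
\operatorname{Var}(\hat\tau)=\beta^2s\operatorname{Var}(G)+\frac1{n_1}+\frac{\mathbb E_B\sum_jw_j^2}{n_1^2}
\ge\beta^2s\operatorname{Var}(G)+\frac1{n_1}+\frac1{n_0}, \tag{5}
$$

which proves the theorem.

In the corollary, $\eta=1/2$. The average squared bias is therefore at least $s/4=1/(480T_*)$, and (5) supplies the remaining terms. For the benchmark, use

$$
s(1-r)^2\le\frac1{4|B|^2},\qquad s(1-r)\le\frac1{|B|^2},\qquad \bar{\mathbb E}|B|^{-2}=\frac1{T-2}. \qquad ∎
$$

## C Proofs of Theoretical Results in Section 4

Put $\lambda=s|B|^2$. Let $b_m$ be the expected maximum of $m$ independent standard normals. We use two classical facts.

First, as $m\to\infty$ (Cramér, 1946, Section 28.6),

$$
b_m=\sqrt{2\log m}-\frac{\log\log m}{2\sqrt{2\log m}}+O\big((\log m)^{-1/2}\big).
$$

For $\sqrt{n_0}\le m\le n_0$, this gives $b_{n_0}-b_m\le C\{1+\log(n_0/m)\}/\sqrt L$. Each smaller $m$ contributes at most $b_{n_0}$, so

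$$
\sum_{m=1}^{n_0}(b_{n_0}-b_m)=O(n_0/\sqrt L). \tag{6}
$$

Second, the Sudakov–Fernique inequality states that, between two centered Gaussian vectors, the one with larger variances for all pairwise differences has the larger expected maximum (Adler and Taylor, 2007, Theorem 2.2.3). Suppose the unit vectors $\omega_1,\dots,\omega_m$ have pairwise inner products at most $\gamma\le1$ in absolute value. Then, for a standard Gaussian vector $g$,

$$
\sqrt{1-\gamma}\,b_m\le\mathbb E\max_{j\le m}g\cdot\omega_j\le\sqrt{1+\gamma}\,b_m. \tag{7}
$$

### C.1 Proof of Theorem 4.1(a)

Condition on the treated history $x$. The pairs $(z_j,x\cdot W_j)$ are independent centered Gaussian vectors. Each has covariance $\sigma B\cdot x$, and its second coordinate has variance $|x|^2+s(B\cdot x)^2$. Regressing the first coordinate on the second gives

$$
\mathbb E_B[z_J\mid x]=b_{n_0}\frac{\sigma B\cdot x}{\sqrt{|x|^2+s(B\cdot x)^2}}=b_{n_0}\sqrt\lambda\,h(y),
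\qquad h(y)=\frac{y}{\sqrt{(1+\lambda)y^2+\chi^2}} .
$$

Here $y=B\cdot x/|B|\sim\mathcal N(\delta\sqrt\lambda,1+\lambda)$, and $\chi^2=|x|^2-y^2$ is an independent chi-square variable with $T-1$ degrees of freedom. Since $h$ is odd,

$$
\mathbb Eh(y)=\int_0^{\delta\sqrt\lambda}\mathbb Eh'\big(t+\sqrt{1+\lambda}\,\xi\big)\,\mathrm dt,
\qquad h'(y)=\frac{\chi^2}{\{(1+\lambda)y^2+\chi^2\}^{3/2}} .
$$

The assumption $s^2T\to0$ gives $(1+\lambda)^2=o(T)$. Hence $\sqrt T\,h'\to1$ in probability, uniformly over the range of $t$. Moreover $0\le\sqrt T\,h'\le\sqrt T/\chi$, which has bounded second moment. Therefore $m(B)=(1+o(1))\,b_{n_0}\delta\lambda/\sqrt T$, as claimed. ∎

### C.2 Proof of Theorem 4.1(b)

**Part 1: Separating signal and noise.** Let $a_k$ be the cosine between $W_k$ and $B$. Let $\omega_k$ be the unit vector along the component of $W_k$ orthogonal to $B$. The $\omega_k$ are independent, uniform on the unit sphere of $B^\perp$, and independent of $u$. The spherical tail bound and a union bound show that $\gamma=\max_{k\ne l}|\omega_k\cdot\omega_l|$ has mean $O(\sqrt{L/T})$.

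For a standard normal $g_k$, we have $a_k/\sigma=(|B|u_k+g_k/\sigma)/|W_k|$. Since $s\to0$ and $sT\to\infty$, the difference $a_k/\sigma-u_k$ tends to zero in probability. Its fourth moment is bounded, because $|W_k|^2$ is at least an independent chi-square variable with $T-1$ degrees of freedom. Hence $\sum_k(a_k/\sigma-u_k)^2=o_p(n)$.

The cosine between two histories is

$$
a_ia_j+\sqrt{(1-a_i^2)(1-a_j^2)}\;\omega_i\cdot\omega_j ,
$$

and the square root is within $a_i^2+a_j^2$ of one. By Cauchy–Schwarz, the total cosine of a matching $\pi$ is, uniformly in $\pi$,

$$
sU(\pi)+\Omega(\pi)+o_p(ns),\qquad U(\pi)=\sum_iu_iu_{\pi(i)},\quad\Omega(\pi)=\sum_i\omega_i\cdot\omega_{\pi(i)}. \tag{8}
$$

**Part 2: The optimal matching nearly maximizes $U$.** Let $\Omega^*=\sum_i\max_{j\in\mathcal I_0}\omega_i\cdot\omega_j$, an upper bound for every $\Omega(\pi)$. Fix $\alpha\in(0,1)$ and choose a maximizer of $U$ using only $u$.

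Group its pairs by the control's latent value. Use intervals of length at most $\alpha$ within $[-1/\alpha,1/\alpha]$, and one further group for the tails. The number of groups depends only on $\alpha$. Within each group, rematch greedily to maximize $\omega_i\cdot\omega_j$, and call the result $\pi_\alpha$.

The bounded groups change $U$ by at most $\alpha\sum_i|u_i|$. The tail group changes it by at most

$$
2\Big(\sum_iu_i^2\Big)^{1/2}\Big(\sum_ju_j^2\mathbf 1(|u_j|>1/\alpha)\Big)^{1/2}.
$$

Thus $U(\pi_\alpha)\ge\max U-C\alpha n$ with probability tending to one.

Suppose $m$ controls remain in its group when unit $i$ is processed. The vector $\omega_i$ is independent of that set and of all control directions. Write $\omega_i=g/|g|$, where $g$ is standard Gaussian in $B^\perp$ and $|g|$ is independent of $\omega_i$. Apply (7), given the control directions, to the remaining set and to the whole pool. The expected shortfall of unit $i$ from its term in $\Omega^*$ is at most

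$$
\frac{b_{n_0}-b_m+2b_{n_0}\mathbb E\gamma}{\mathbb E|g|}.
$$

Each value of $m$ occurs at most once per group. Using (6), $\mathbb E|g|\asymp\sqrt T$ and $T\ge L^3$, we obtain

$$
\mathbb E_B[\Omega^*-\Omega(\pi_\alpha)]=O_\alpha\Big(\frac n{\sqrt{TL}}+\frac{nL}T\Big)=O_\alpha(n/T_*)=o(ns).
$$

The shortfall is nonnegative, so it is $o_p(ns)$. Compare the optimal matching $\hat\pi$ with $\pi_\alpha$ in (8), and then let $\alpha\downarrow0$. This gives

$$
U(\hat\pi)\ge\max U-o_p(n). \tag{9}
$$

**Part 3: The matched mean.** For fixed $t$, let $\pi^t$ maximize $\sum_i(u_i+t)u_{\pi(i)}$, and let $\bar z_t$ be its matched-control mean. By rearrangement, treated units with $u_i+t>0$ receive the largest controls, and the others receive the smallest. These sets occupy limiting fractions $f\Phi(\delta+t)$ and $f\Phi(-\delta-t)$ of the pool. The top fraction $p$ of a standard normal has partial mean $\Lambda(p)$. Hence $\bar z_t\xrightarrow{p}m_f(\delta+t)$.

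The optimality of $\pi^t$ and (9) imply $t\langle z\rangle\le t\bar z_t+o_p(1)$, where $\langle z\rangle$ is computed under $\hat\pi$. Letting $t\to0$ from both sides gives $\langle z\rangle\xrightarrow{p}m_f(\delta)$. The means also converge, because $\mathbb E_B\langle z\rangle^2\le n_0/n_1$.

Finally, $f\Phi(\delta)>f\Phi(-\delta)$ and their sum is below one. The former is therefore closer to $1/2$, so $m_f(\delta)>0$. ∎

### C.3 Proof of Theorem 4.2

Here $n=n_0+1$ and $T_*\asymp\sqrt{T\log T}$. Constants may depend on $(s,\delta,K)$.

**Part 1: Lower bounds.** Temporarily allow any control mean with $|\mu_0|\le1$. Fix $u_0=x$ with $|x|\le T_*^{-1/2}$, and let $e=\bar{\mathbb E}|u_J-x|>0$. Let $\psi(z)$ be $(z+\mu_0-x)/(2e)$ truncated to $[-1,1]$. By Markov's inequality,

$$
\bar{\mathbb E}\psi'(z_J)=\frac{\mathbb P(|u_J-x|<2e)}{2e}\ge\frac1{4e}.
$$

Also $\bar{\mathbb E}|z_J|\le2+e$ and $\bar{\mathbb E}|u_J|\le|x|+e$. Since $T_*/n$ is bounded, Lemma B.2 with $a=|x|$ gives

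$$
\frac1{4e}\le C(1+T_*|x|+T_*e)\le C'\big(\sqrt{T_*}+T_*e\big).
$$

It follows that $e\ge c_2T_*^{-1/2}$, and hence

$$
\bar{\mathbb E}[(u_J-u_0)^2\mid u_0=x]\ge c_2^2/T_* . \tag{10}
$$

Return to $\mu_0=0$. The event $|u_0|\le T_*^{-1/2}$ has probability of order $T_*^{-1/2}$. Thus $R(c)\ge c_3T_*^{-3/2}$, proving the lower bound in (b).

Now suppose $c$ depends only on $y-y'$. Given $u_0=x$, subtracting $\sigma xB$ from every history leaves $J$ unchanged. The resulting model has treated latent value zero and control mean $-x$. So (10) holds for all $|x|\le1$. This proves the lower bound in (a).

**Part 2: Two estimates for the upper bounds.** Let $g=|u_0-u_J|$ and $g_*=\min_{j\in\mathcal I_0}|u_0-u_j|$. Condition on $u_0$ and put $p=\varphi(|u_0|+1)$. For $t\le1$, we have $\mathbb P(g_*>t\mid u_0)\le e^{-2n_0pt}$. Bounding $g_*$ by the gap to the first control also gives

$$
\mathbb E[g_*^2\mathbf 1(g_*>1)\mid u_0]\le(1+u_0^2)e^{-2(n_0-1)p}.
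$$

Hence $\mathbb E[g_*^2\mid u_0]\le C(1+u_0^2)(n_0p)^{-0.9}$. This is integrable against $\mathcal N(\delta,1)$, so $\mathbb Eg_*^2=O(T^{-0.9})$.

Next let

$$
H=\max_{k,l}\big|W_k\cdot W_l-\lambda u_ku_l-T\mathbf 1(k=l)\big|\le A_*+2\sigma\max_k|u_k|\max_k|B\cdot\epsilon_k|.
$$

Put $\zeta=10H/\lambda$ and $\rho=\log T/\sqrt T$. We have $\bar{\mathbb E}|B|^{-2}=O(T^{-1})$ and $\bar{\mathbb E}|B|^{-4}=O(T^{-2})$. Together with Lemma B.1 and the Gaussian maximal bounds, these give

$$
\bar{\mathbb E}[\zeta^2\mid u_0]\le C(1+u_0^2)\rho^2. \tag{11}
$$

**Part 3: Upper bounds.** Squared Euclidean distance is within $4H$ of $2T+\lambda(u_0-u_j)^2$. Its nearest neighbor therefore satisfies $g^2\le g_*^2+8H/\lambda$. By (11), $R(c)=O(\rho)$.

The function $c_*$ is a metric, being the Euclidean combination of a metric and the pseudometric $\big||y|^2-|y'|^2\big|^{1/2}$. The identity

$$
(u-u')^2+|u^2-u'^2|=2|u-u'|\max(|u|,|u'|)
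$$

shows that $c_*(W_0,W_j)^2$ is within $6H$ of $2T+2\lambda|u_0-u_j|\max(|u_0|,|u_j|)$. Put $\nu=\max(|u_0|,|u_J|)\ge g/2$. Comparing $J$ with the control that attains $g_*$ gives

$$
g\nu\le g_*(|u_0|+g_*)+6H/\lambda .
$$

If $g\ge4g_*$, the first term on the right is at most $3g\nu/8$, and so $g\nu\le\zeta$. In all cases,

$$
g^2\le16g_*^2+\min(2\zeta,\ \zeta^2/u_0^2).
$$

Use the first entry of the minimum when $|u_0|\le\sqrt\rho$, and the second otherwise. By (11) and the bounded density of $u_0$, each region contributes $O(\rho^{3/2})$. Thus $R(c_*)=O(T^{-3/4}(\log T)^{3/2})$. ∎

## D Proof of Proposition 5.1

The difference in mean histories is $\sigma(\delta+o_p(1))B$ plus noise of length $O_p(\sqrt{T/n_1})$. The assumptions imply $n_1s\to\infty$, so $\hat v\cdot B/|B|\xrightarrow{p}1$.

Define $\hat u_k=\hat v\cdot W_k/(\sigma\hat v\cdot B)$. An $n\times T$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt T$ (Davidson and Szarek, 2001). Consequently, although $\hat v$ depends on the data,

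$$
\sum_k(\hat u_k-u_k)^2=\frac{\sum_k(\hat v\cdot\epsilon_k)^2}{s(\hat v\cdot B)^2}=O_p\Big(\frac{n+T}{sT}\Big)=o_p(n_1).
$$

By the triangle inequality, replacing $u$ by $\hat u$ changes $D(\pi)$ by $o_p(1)$, uniformly over one-to-one matchings. The matching $\hat\pi$ minimizes the replaced criterion, which proves the first claim.

For the second, give each treated unit its own set of $\lfloor n_0/n_1\rfloor$ controls, and choose the one nearest in latent value. As $n_0/n_1\to\infty$, the expected squared gap tends to zero by dominated convergence. Hence $\min_\pi D(\pi)\xrightarrow{p}0$. ∎
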